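# Why Re-Partition? GIST Can Outperform Exponentially Wider Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph independent subnetwork training (GIST) splits the hidden neurons of a graph convolutional network (GCN) among several workers, trains the resulting sub-GCNs separately, and then splits the neurons afresh. Existing convergence theory treats this re-partitioning as a source of error. We prove that it can be worth an exponential amount of width. We construct a node classification task with $3D$ labeled nodes that a single hidden neuron can solve. In the mean-field scaling, at every width up to $e^{D/16}$ and however long training runs, the task is solved no better than chance by $i)$ gradient descent on the full model, $ii)$ an ensemble of sub-GCNs that are never re-partitioned, or $iii)$ gradient descent on the dropout objective. With the same initialization law and step size, GIST classifies every labeled node correctly using two workers, width $O(D\log D)$ and $O(D\log^3 D)$ rounds.

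## 1 Introduction

Many prediction problems come with a graph: papers cite one another, products are bought together, and users exchange messages. The GCN (Kipf & Welling, 2017) is a standard model for such data. Widening it makes it easier to optimize, but width is limited by the memory of a device.

GIST (Wolfe et al., 2021) works around this limit. In each round it deals the hidden neurons at random to $m$ workers. Each worker trains its share as a stand-alone GCN, and the shares are collected and dealt again.

Re-partitioning is the only reason the workers communicate during training. Without it, GIST is an ensemble of narrow GCNs. Wolfe et al. report that GIST is more accurate than this ensemble, and often more accurate than the full model. They suggest a dropout-like regularization as the cause of the second effect and leave its analysis open. Their theory explains neither observation: it applies when each sub-GCN could fit the data alone, and re-partitioning contributes an error term. *We ask whether re-partitioning can achieve something that neither the sub-GCNs nor the full model achieve without it.*

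**This paper.** We show that it can, by an exponential margin. In our task, gradient descent first uses irrelevant features to fit the class proportions, and in doing so switches off the only informative feature in every neuron. Neurons that use the same irrelevant feature then move in lockstep, so none of them ever gives it up. GIST breaks the lockstep. Our contributions are as follows.

- We prove that GIST solves the task with any number $m\ge2$ of workers and sub-GCNs of width $O(D\log d_1)$, where $d_1\le e^{D/16}$ is the total width. The analysis covers the whole trajectory, outside the kernel regime.
- We prove that the full model and the sub-GCN ensemble fail up to exponential width. To our knowledge, this is the first separation in favor of independent subnetwork training.
- We show that the advantage does not come from the dropout regularizer. Mini-batch noise does not release the trapped model either, for a time exponential in the inverse step size.

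## 2 What is being compared?

**GCN architecture.** Let $\bar{\mathbf A}$ be a nonnegative matrix whose off-diagonal entries are positive exactly on the edges of the graph. This includes the usual normalized adjacency matrices. The rows of $\mathbf X$ are node features in $\mathbb R^{D+1}$, with basis $\mathbf e_0,\dots,\mathbf e_D$. The GCN has two layers and $d_1=mk$ hidden neurons. The sub-GCN on $S\subseteq[d_1]$ has logits and cross-entropy loss

$$
\hat{\mathbf y}_S=\frac1k\sum_{r\in S}a_r\,\bar{\mathbf A}\,\sigma(\bar{\mathbf A}\mathbf X\boldsymbol\theta_r),
\qquad
L_S=\sum_{u\text{ labeled}}\log\big(1+e^{-y_u\hat y_{S,u}}\big).
$$

Here $y_u=\pm1$, and $\sigma$ is the ReLU with $\sigma'(0)=0$. The global model is $\hat{\mathbf y}_{[d_1]}/m$, the average of the sub-GCNs in any partition. As in the analysis of Wolfe et al., only the first layer is trained. The $a_r$ are independent uniform signs, and initially $\boldsymbol\theta_r\sim\mathcal N(0,\frac{\kappa^2}{D}\mathbf I)$ independently.

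> **Algorithm 1: GIST** (Wolfe et al., 2021). For $t=0,1,2,\dots$
> 1. `subGCNs`: split $[d_1]$ uniformly at random into $m$ sets of size $k$.
> 2. `subTrain`: in each set $S$, take $\zeta$ steps $\boldsymbol\theta_r\leftarrow\boldsymbol\theta_r-\eta k\nabla_{\boldsymbol\theta_r}L_S$, simultaneously for all $r\in S$.
> 3. `subAgg`: write the trained neurons back into the global model.

### 2.1 The baselines

**Full model.** This is Algorithm 1 with $m=1$. Local SGD with full-batch gradients has the same iterates.

**Sub-GCN ensemble.** This is Algorithm 1 with a first round that never ends.

**Dropout objective.** The update is $\boldsymbol\theta_r\leftarrow\boldsymbol\theta_r-\eta d_1\nabla_{\boldsymbol\theta_r}\mathbb E_SL_S$. The set $S$ either keeps each neuron independently with probability $1/m$ or is a uniform $k$-subset. In the second case, this is the expected update of GIST with $\zeta=1$.

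### 2.2 The marker task

Take any graph with girth at least 5 and minimum degree at least 2 that contains $3D$ nodes at pairwise distance at least 5. The cycle of length $15D$ is an example. These $3D$ nodes are the labeled ones. Divide them into $D$ *categories*, each with two positive nodes and one negative node. Define the *marker*

$$
\mathbf v=\frac\beta D\Big(\mathbf e_0-\frac1D\sum_{s=1}^D\mathbf e_s\Big),\qquad \beta=0.01 .
$$

From each labeled node $u$, choose two paths $u,u',u''$ with different middle nodes. If $u$ is in category $s$, give the end of the first path the feature $\mathbf e_s$. If $u$ is positive, give the end of the second path the feature $\mathbf v$. Divide each of these features by the weight $\bar A_{uu'}\bar A_{u'u''}$ of its path. All other features are zero.

The category says nothing about the label, and the marker determines it. The single neuron $a=1$, $\boldsymbol\theta=\mathbf e_0$ has a positive logit on exactly the positive nodes.

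### 2.3 Where does the advantage come from?

Say that neuron $r$ *holds* category $s$ if $\theta_{rs}>0$, and *sees the marker* if $\langle\boldsymbol\theta_r,\mathbf v\rangle>0$. Early in training, the neurons with $a_r=-1$ die. The others raise their held coordinates to fit the $2:1$ class ratio, which hides the marker from all of them.

After a re-partition, each sub-GCN has slightly too much or too little weight on category $s$. Local training corrects this by shifting all of its holders. Different sub-GCNs need different shifts, so each held coordinate performs a random walk across rounds, absorbed at zero. Eventually some neuron sees the marker for long enough to learn it. This makes the categories harmful in its sub-GCN, so its partners drop them too, and later partitions carry these neurons to the other workers.

## 3 Related Work

**Subnetwork training.** Independent subnetwork training was introduced by Yuan et al. (2022). Wolfe et al. (2021) and Liao & Kyrillidis (2022) prove convergence to an error neighborhood for shallow networks in the kernel regime, where ordinary gradient descent also succeeds. Shulgin & Richtárik (2024) identify an irreducible bias on quadratic objectives. Convergence and stability bounds for general smooth objectives appear in arXiv:2511.06132. None of these works exhibits a task that subnetwork training solves and full training does not.

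**Failures of wide networks.** Our lower bound uses the early alignment of neurons described by Maennel et al. (2018). Boursier & Flammarion (2025) show that this alignment can trap arbitrarily wide ReLU networks at spurious stationary points. The suppression of one feature by another is studied by Pezeshki et al. (2021) and LaBonte & Muthukumar (2026). Edelman et al. (2023) view width as a search for lucky neurons. Such traps are therefore known, and our main contribution is the proof that GIST escapes one.

**Dropout and noise.** The regularizer induced by dropout (Srivastava et al., 2014) equalizes the neurons of shallow linear networks (Mianjy et al., 2018). Chizat et al. (2025) separate this regularizer from the other effects of dropout in mean-field limits on bounded time intervals. The effect studied here needs a horizon that grows with the width. Injected noise can escape spurious minima in other models (Zhou et al., 2019). The idea that training noise drives units into absorbing inactive states appears in Chen et al. (2023) and Dufort-Labbé et al. (2025).

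## 4 Theoretical Results

Throughout, $C_0$ is a sufficiently large absolute constant.

**Assumption 1.** The data are those of Section 2.2, with $D\ge C_0$. The total width satisfies $d_1\le e^{D/16}$. The step size and initial scale satisfy $0<\eta\le10^{-5}$ and $0<\kappa\le10^{-6}$.

**Theorem 1 (GIST succeeds).** *Under Assumption 1, suppose that*

$$
m\ge2,\qquad k\ge C_0D\log d_1,\qquad \eta\zeta\ge C_0kD .
$$

*With probability at least $1-3/d_1$, after $T=\lceil C_0k\log^2d_1\rceil$ rounds and after every later round, the global model has logit at least $2$ on every positive node and logit $0$ on every negative node.*

**Theorem 2 (the baselines fail).** *Under Assumption 1, the following holds for each baseline in Section 2.1 with probability at least $1-2e^{-D/16}$. From step $i_0=\lceil 1/(50\eta)\rceil$ on, no neuron ever sees the marker. Hence the model and all of its sub-GCNs give the three nodes of each category the same logit, and every decision rule based on a node's logits has balanced accuracy exactly $1/2$.*

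**Proposition 1 (mini-batch noise).** *On the event of Theorem 2, train the full model for $i_0$ steps. In each later step, multiply every node's loss by a random weight in $[0,B]$ with conditional mean 1. The marker stays unseen for $H$ further steps with probability at least $1-3DH\exp(-1/(2000\eta B^2))$.*

Complete proofs are in Appendix A. The proof of Theorem 1 has four steps.

1. After a short warm-up, only neurons with $a_r=1$ matter, and they never regain a category they have dropped.
2. A sub-GCN that sees the marker persistently drops all categories within one round. Until this happens, the cumulative influence of the marker is bounded.
3. An exponential potential shows that, until then, re-partitioning removes holders from every category. Hence some sub-GCN sees the marker persistently within $O(k\log^2d_1)$ rounds.
4. The number of such sub-GCNs then doubles in every round until it reaches $m$.

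**Discussion.** The rule "positive if and only if the logit exceeds 0" classifies every labeled node correctly in Theorem 1, as does any threshold in $(0,2)$. For $m=2$ and constant $\eta$, GIST needs width $O(D\log D)$ and $\tilde O(D^3)$ gradient steps. The full model does succeed at width $e^D$, where some neuron holds no category from the start (Appendix A.5). GIST therefore produces in polynomial time a kind of neuron that random initialization supplies with probability $2^{-\Theta(D)}$.

The scaling matters, since in the kernel regime gradient descent fits the data too. The $1/\sqrt{d_1}$ scaling of Wolfe et al. with standard Gaussian weights corresponds to $\kappa^2=Dk/m$. It satisfies our condition on $\kappa$ when $m$ is a large multiple of $Dk$.

The result is a separation on a constructed task, and we do not claim that this mechanism accounts for the published benchmark gains. GIST reaches zero classification error here but not zero cross-entropy. Adaptive optimizers and large step sizes are not covered, and the constants are not optimized.

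## 5 Conclusion

Re-partitioning changes which problems a GCN of a given width can learn. On the marker task, two workers that exchange neurons succeed where an exponentially wider model, an exponentially larger ensemble and the dropout regularizer all fail. A natural next question is whether the same release of neurons occurs in deeper GCNs and on real graphs.

## A Theoretical Results

### A.1 Formulation of GIST on the Marker Task

The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. We set

$$
\epsilon=10^{-5},\qquad b=k\log2,\qquad\delta=1/d_1,\qquad\varsigma(u)=1/(1+e^{-u}).
$$

One gradient step takes *time* $\eta$.

We use two standard facts. The expectation of a continuous convex function of a sum sampled without replacement is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). Chernoff bounds therefore apply to our partitions. The Paley–Zygmund inequality states that $\mathbb P(W\ge\alpha\mathbb EW)\ge(1-\alpha)^2(\mathbb EW)^2/\mathbb EW^2$ for $W\ge0$ and $\alpha\in(0,1)$.

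The only nonzero features within distance two of a labeled node are those placed for it. By the girth condition, each reaches it through a single neighbor, and these neighbors differ. So the logit in category $s$ is $f_s+g$ on the positive nodes and $f_s$ on the negative node, where

$$
f_s=\frac1k\sum_{r\in S}a_r\sigma(\theta_{rs}),\qquad
g=\frac{\beta}{Dk}\sum_{r\in S}a_r\sigma(z_r),\qquad
z_r=\theta_{r0}-\frac1D\sum_{s=1}^D\theta_{rs}.
$$

Define

$$
F_s=2\varsigma(-f_s-g)-\varsigma(f_s)\in(-1,2),\qquad G=\frac2D\sum_{s=1}^D\varsigma(-f_s-g)\in(0,2).
$$

With $\chi_{rs}=\mathbb I\{\theta_{rs}>0\}$ and $\chi_r=\mathbb I\{z_r>0\}$, one step is

$$
\begin{aligned}
\theta_{r0}&\leftarrow\theta_{r0}+\eta a_r\beta G\chi_r,\\
\theta_{rs}&\leftarrow\theta_{rs}+\eta a_r\big(F_s\chi_{rs}-\beta G\chi_r/D\big),\\
z_r&\leftarrow z_r+\eta a_r\Big(\beta\big(1+\tfrac1D\big)G\chi_r-\tfrac1D\textstyle\sum_sF_s\chi_{rs}\Big).
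\end{aligned}\tag{1}
$$

For the dropout objective, $F_s$ and $G$ are replaced by their expectations given $r\in S$.

Let $\Phi(f)=2-3\varsigma(f)$. Then $\Phi(\log2)=0$ and $-\frac34\le\Phi'<0$, with $\Phi'\le-\frac12$ on $[0,1]$. Whenever $g\ge0$,

$$
\Phi(f_s+g)\le F_s\le\Phi(f_s).\tag{2}
$$

A neuron is *positive* or *negative* according to the sign of $a_r$. It is *dead* if it holds no category and does not see the marker, and then it never moves again. A *carrier* is a positive neuron that holds no category and sees the marker. For positive neurons, put

$$
\tilde z_r=\theta_{r0}+\frac1D\sum_s\sigma(-\theta_{rs})=z_r+\frac1D\sum_s\sigma(\theta_{rs}),
\qquad Z_S=\sum_{r\in S,\ a_r=1}\sigma(\tilde z_r).
$$

Call $\eta\beta G\chi_r/D$ the *push* on neuron $r$. The following facts are immediate from (1).

**Property 1.** For a positive neuron, a coordinate $\theta_{rs}\le0$ with $s\ge1$ never increases, and $\theta_{r0}$ and $\tilde z_r$ never decrease. In particular, carriers remain carriers. Each positive neuron that sees the marker adds at least $\eta\beta G$ to $Z_S$ in that step, because $\tilde z_r\ge z_r>0$. Hence the sum of all pushes on positive neurons of $S$ during a round is at most the increase of $Z_S$.

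### A.2 Local Training Progress

Let $\mathcal E$ be the event that, at initialization, every coordinate has absolute value at most $\epsilon$ and every neuron holds at least $D/4$ categories. Binomial and Gaussian tail bounds give

$$
\mathbb P(\mathcal E^c)\le d_1\big(e^{-D/8}+2(D+1)e^{-50D}\big)\le2e^{-D/16}.
$$

We work on $\mathcal E$ from now on.

**Lemma 1 (warm-up).** *After $i_0$ steps of any baseline, or of the first round of GIST:*

*(a) every negative neuron is dead;*

*(b) every positive neuron holds exactly its initial categories, its held coordinates lie in $[0.007,0.05]$, and $\tilde z_r\le4\epsilon$.*

After the warm-up, $f_s\ge0$ and $g\ge0$ in every sub-GCN. By (2), a coordinate $\theta_{rs}$ can then increase under GIST only if $f_s<\log2$, which forces $\theta_{rs}<b$. Thus $\theta_{rs}\le k$ at all times.

A sub-GCN is *cleared* in a round if, at the end of that round, none of its neurons holds a category and $g\ge2$. A cleared sub-GCN contains a carrier.

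**Lemma 2 (one sub-GCN).** *Under the hypotheses of Theorem 1, consider a sub-GCN $S$ in a round $t\ge1$. Let $\rho$ be the increase of $Z_S$ during the round.*

*(a) For every $s$, we have $f_s\le1$ from time $6k$ on, and $kf_s\le b+\delta$ at the end.*

*(b) If $S$ starts with a carrier or with $Z_S>k$, it is cleared.*

*(c) If $S$ starts with $Z_S\le k$ and still has a holder of $s$ at the end, then $kf_s\ge b-2\rho-\delta$ at the end.*

### A.3 Progress Across Rounds

Call a neuron *eligible* if it is positive and starts with $\theta_{r0}>0$. An eligible neuron that holds no category is a carrier. With probability at least $1-2e^{-cd_1}$, at least $d_1/5$ neurons are eligible and at least $d_1/3$ are negative. In the analysis of GIST we assume this as well.

Fix a category $s$ and a round $t\ge2$. At the start of the round, let $x_r=\sigma(\theta_{rs})$, let $n$ be the number of holders of $s$, and put

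$$
\nu=\frac nm,\qquad \mu=\frac b\nu,\qquad M=\sum_rx_r,\qquad \Gamma=\max(mb-M,0),\qquad
\Psi=\sum_{r\text{ holder}}e^{-\lambda x_r/\mu}.
$$

The absolute constant $\lambda\ge1$ is fixed in Lemma 3. We add a subscript $t$ when needed. We have $x_r\le k$, $n\le2d_1/3$ and $\mu\ge\log2$, and $M\le d_1$ by Lemma 2(a). Across rounds, $n$ never increases, so $\mu$ never decreases.

For a sub-GCN $S$, let $N$ be its number of holders and let $Q=\sum_{r\in S}x_r$. The common shift that would bring $Q$ to $b$ is $\xi=(b-Q)/N$. For each holder $r\in S$, put $w_r=-\lambda\xi/\mu$. Define

$$
\psi(w)=1+w+\tfrac13\min(w^2,1),\qquad Y_t=\sum_{r\text{ holder}}e^{-\lambda x_r/\mu}\big(\psi(w_r)-1\big).
$$

The function $\psi$ is increasing and 2-Lipschitz, and $\psi(w)\le e^w$.

Let $n_*=d_1/(8D)$ and $\Lambda=20\log d_1$. Note that $n\ge n_*$ implies $\nu\ge(C_0/8)\log d_1$.

**Lemma 3 (one partition).** *There is an absolute constant $\lambda\ge1$ such that, if $n\ge n_*$, every holder $r$ satisfies*

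$$
\mathbb E\,\psi(w_r)\ge1+\frac1\nu-\frac{2\lambda\Gamma}{mb},
$$

*where the expectation is over the partition of the round.*

A round is *balanced* if every sub-GCN has at least $k/10$ eligible neurons and, for every category with $n\ge n_*$, has $N\ge\nu/2$ and $Q\le\Lambda b$. The sum $Q$ has terms in $[0,k]$ and mean at most $k$, so $\mathbb P(Q\ge uk)\le e^{e-1-u}$. Together with Chernoff bounds for the counts, this shows that a round is unbalanced with conditional probability at most $d_1^{-6}$.

A round is *regular for $s$* if it is balanced, $n\ge n_*$, and every sub-GCN starts with $Z_S\le k$. Let $J_t=n_t-n_{t+1}$, and let $\rho_t$ be the increase of $Z_{[d_1]}$ in round $t$.

**Lemma 4 (one round).** *If round $t$ is regular for $s$ and $n_{t+1}>0$, then*

$$
Y_t\le\Psi_{t+1}-\Psi_t+C(\Lambda J_t+\rho_t+m\delta),
\qquad
\Gamma_{t+1}/\mu_{t+1}\le C(J_t+\rho_t+m\delta).
$$

### A.4 Success of GIST

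*Proof of Theorem 1.*

**Regular rounds cannot last.** Fix $s$, and consider a round with $n\ge n_*$. Since $M\le 2n\mu$, Jensen's inequality gives $ne^{-2\lambda}\le\Psi\le n$. Using $n\mu=mb$, Lemma 3 yields

$$
\mathbb E[Y_t\mid\text{past}]\ge e^{-2\lambda}m-2\lambda\Gamma_t/\mu_t .
$$

Put

$$
X_t=Y_t\,\mathbb I\{\text{round }t\text{ is balanced}\}+2\lambda\Gamma_t/\mu_t .
$$

We always have $|Y_t|\le Cd_1^2$, so the indicator changes the expectation by at most $Cd_1^{-4}$. Therefore

$$
\mathbb E[X_t\mid\text{past}]\ge cm.\tag{3}
$$

Each of the two terms of $X_t$ is at most $C\Lambda d_1$, because $\Gamma/\mu\le n$ and because $|w_r|\le2\lambda\Lambda$ in a balanced round.

Fix $t_0\ge2$ and an integer $H$, and condition on the history before round $t_0$. For $t_0\le t<t_0+H$, let $I_t$ indicate that rounds $t_0,\dots,t-1$ are regular for $s$ and that $n_t\ge n_*$. The sequence $I_t$ is nonincreasing, and $I_t$ is known before round $t$. Let $R=\sum_tI_t$.

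Sum Lemma 4 over $t_0\le t\le t_0+R-3$. The $\Psi$ terms telescope to at most $d_1$, and $\sum J_t\le d_1$. Also $\sum\rho_t\le d_1$, because round $t_0+R-2$ is regular and so starts with $Z_{[d_1]}\le d_1$. This accounts for all but at most four terms of $\sum I_tX_t$, each at most $C\Lambda d_1$. Hence, on every path,

$$
\sum_tI_tX_t\le C\Lambda d_1+Cm\delta R .
$$

By (3), the left side has expectation at least $cm\,\mathbb ER$. Since $\delta$ is small, $\mathbb ER\le C\Lambda k$.

For $H=\lceil2C\Lambda k\rceil$, Markov's inequality shows that all $H$ rounds are regular with probability at most $1/2$. Apply this to $\lceil3\log_2d_1\rceil$ consecutive stretches, and take a union bound over $s$. With probability at least $1-d_1^{-2}$, every category has a round $t$ with $2\le t\le T_1=Ck\log^2d_1$ that is not regular for it.

**A carrier appears.** Suppose also that rounds $2,\dots,T$ are balanced. If some sub-GCN starts one of the rounds $2,\dots,T_1$ with $Z_S>k$, it is cleared by Lemma 2(b), and a carrier exists. Otherwise every category has fewer than $n_*$ holders after round $T_1$. Then fewer than $d_1/8$ neurons hold any category, so some eligible neuron is a carrier.

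**Carriers spread.** By Lemma 2(b), every sub-GCN that receives a carrier is cleared. If $h\ge1$ sub-GCNs are cleared in a balanced round, there are at least $kh/10$ carriers afterwards. Consider the next partition.

- If $h\le m/4$, the carriers all fall within some $2h$ sub-GCNs with probability at most $m^{2h}2^{-kh/10}\le d_1^{-6}$.
- If $h>m/4$, some sub-GCN receives no carrier with probability at most $me^{-k/40}\le d_1^{-6}$.

So within $\log_2m+2$ further rounds, and before round $T$, all sub-GCNs are cleared in the same round.

At that point no neuron holds a category, and the global value of $g$, which is the average over the sub-GCNs, is at least 2. By Property 1, both facts persist under all later partitions. Since $T\le d_1^3$ and $2e^{-D/16}\le2/d_1$, the failure probabilities sum to at most $3/d_1$. ∎

### A.5 Failure of the Baselines

*Proof of Theorem 2.* Start from the state given by Lemma 1. As long as every held coordinate is at least $0.001$, each positive neuron has

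$$
z_r\le4\epsilon-0.001/4<0.\tag{4}
$$

Then $g=0$, the $\tilde z_r$ stay fixed, and only held coordinates move. It suffices to show by induction that these stay at least $0.007$.

Fix $s$ and two holders with coordinates $x_r\ge x_{r'}$. In the full model, or within one member of the ensemble, they receive the same increment. For the dropout objective, exchangeability shows that their increments differ by

$$
\eta\,\mathbb P(r'\notin S\mid r\in S)\ \mathbb E\Big[\Phi\Big(\frac{x_r+U}k\Big)-\Phi\Big(\frac{x_{r'}+U}k\Big)\Big]\in[-\eta(x_r-x_{r'}),\,0].
$$

Here $U$ is the contribution of the other neurons, given that exactly one of $r,r'$ is kept. In every case, the gap between the largest and smallest held coordinate stays at most $0.05$.

If the smallest is at most $0.01$, then all are at most $0.06$. Then $f_s\le0.12$, in conditional expectation for dropout, where $\mathbb E[|S|\mid r\in S]\le2k$. Since $\Phi(f)\ge\frac12-\frac34f$ for $f\ge0$, every increment is at least $0.4\eta$. If the smallest exceeds $0.01$, it is at least $0.01-\eta\ge0.007$ after the step. This completes the induction. ∎

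*Proof of Proposition 1.* Stop when some held coordinate first falls below $0.001$. Until then (4) holds, and all holders of $s$ receive a common increment $\eta\hat F_s$ with $|\hat F_s|\le2B$. Let $x$ be their smallest coordinate, and put $\alpha=1/(10\eta B^2)$ and $W=e^{\alpha(0.007-x)}$. Initially $W\le1$.

If $x\le0.007$, then $\mathbb E\hat F_s\ge0.4$. Since $\alpha\eta|\hat F_s|\le0.2$,

$$
\mathbb Ee^{-\alpha\eta\hat F_s}\le1-0.4\alpha\eta+4\alpha^2\eta^2B^2=1 .
$$

If $x>0.007$, the next value of $W$ is at most $e^{0.2}<2$. The stopped process therefore has mean at most $1+2H$ after $H$ steps. If $x<0.001$, then $W>e^{0.006\alpha}$. Markov's inequality and a union bound over $s$ finish the proof. ∎

**Exponential width is enough.** Let $m=1$ and $d_1=\lceil e^D\rceil$. Each neuron starts as a carrier with probability at least $2^{-D-2}$. With high probability there is such a neuron and all initial coordinates are at most $\epsilon$ in absolute value. The proofs of Lemma 1(a) and Lemma 2(b) need nothing more, so the full model is eventually cleared.

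### A.6 Proof of Lemmas

*Proof of Lemma 1.* A coordinate moves by at most $2.02\eta$ per step, so all coordinates stay in $[-0.05,0.05]$ for $i_0$ steps. Thus $|f_s|\le0.05|S|/k$ and $|g|\le0.001|S|/k$. Since $\varsigma'\le1/4$,

$$
F_s\ge0.5-0.04|S|/k,\qquad G\ge1-0.03|S|/k .
$$

So (1) holds with $F_s\in[0.4,2]$ and $G\in[0.9,2]$, including for the dropout objective.

(b) Each held coordinate of a positive neuron rises by at least $0.38\eta$ per step, and so reaches $0.007$. No other category is gained, by Property 1. At least $D/4$ categories are held, so $z_r$ falls by at least $(0.1-0.04)\eta$ per step. It starts at most $2\epsilon$, so it is positive for time at most $35\epsilon$. In that time, $\theta_{r0}$ and the unheld coordinates move by at most $0.7\epsilon$. Hence $\tilde z_r\le4\epsilon$.

(a) For a negative neuron, a positive $\theta_{rs}$ falls by between $0.38\eta$ and $2\eta$ per step. A nonpositive $\theta_{rs}$ rises by at most $0.02\eta$, and only when $z_r>0$. Hence $\theta_{rs}\ge-2\epsilon$ throughout, and $\theta_{rs}\le0.02\eta$ from step $\lceil3\epsilon/\eta\rceil$ on.

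From then on, a step taken with $z_r\le0$ leaves every $\theta_{rs}\le0$. If $z_r\le0$ also holds after that step, the neuron is dead. So, until it dies, at least one of any two consecutive steps has $z_r>0$. Such a step lowers $\theta_{r0}$ by at least $0.009\eta$, and it requires $\theta_{r0}>-2\epsilon$. There are at most $335\epsilon/\eta$ such steps. The neuron is therefore dead by step $700\epsilon/\eta<i_0$. ∎

*Proof of Lemma 2.* Let $\tau=\eta\zeta$. Since $D\ge16\log d_1$, we have $ke^{-\tau/(5k)}\le\delta$.

(a) If $f_s\le\log2$, one step raises it by at most $\eta\Phi(f_s)\le\log2-f_s$, so it stays at most $\log2$. If $f_s>\log2$, no held coordinate increases.

While $f_s>1$, each held coordinate falls at rate at least $-\Phi(1)>0.19$. These coordinates are at most $k$, so this lasts for time less than $6k$. When $\log2<f_s\le1$, the largest coordinate exceeds $\log2$ and falls by at least $\eta(f_s-\log2)/2$. So the excess of $f_s$ over $\log2$ contracts by a factor $1-\eta/(2k)$ per step, which proves (a).

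(b) From time $6k$ on, part (a) gives

$$
Z_S-k\le\sum_{r\in S}\sigma(z_r)\le Z_S .\tag{5}
$$

Under either hypothesis, some neuron therefore sees the marker at every step from then on. Put $\tilde g=\beta Z_S/(Dk)$. It is nondecreasing, and $\tilde g-\beta/D\le g\le\tilde g$ by (5).

While $\tilde g<3$, we have $G\ge2\varsigma(-4)>0.03$, so $Z_S$ grows at rate at least $0.03\beta$. After a further time $CkD$, we have $\tilde g\ge3$, and hence $g\ge2$ for the rest of the round. Then $F_s\le2\varsigma(-2)-\frac12<-\frac14$, so all categories are dropped within a further time $5k$.

(c) The claim is trivial if $\rho>k$, so assume $\rho\le k$. Then $g\le2\beta/D\le1$ throughout. Consider the steps in the second half of the round. In these, $G\ge2\varsigma(-2)>0.2$.

Let $q_r$ be the number of these steps in which neuron $r$ sees the marker. Property 1 gives $\sum_rq_r\le500\rho/\eta$, which is less than the number of steps considered. So each neuron has $z_r\le0$ at one of them. Since $z_r$ moves by at most $3\eta$ per step, $\sigma(z_r)\le3\eta q_r$ at all of them. The maximum $g^*$ of $g$ over these steps therefore satisfies

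$$
kg^*\le15\rho/D\le\rho .
$$

Let $h=\log2-g^*-f_s$, and let $\pi$ be the sum of the pushes in a step. By (2), $F_s\ge h/2$ when $h>0$, and $F_s\ge h$ when $h\le0$. There are always between 1 and $k$ holders. In both cases, the value $h'$ after the step satisfies

$$
\sigma(h')\le\Big(1-\frac\eta{2k}\Big)\sigma(h)+\frac\pi k .
$$

The pushes sum to at most $\rho$, so $kh\le\delta+\rho$ at the end. Adding $kg^*\le\rho$ proves (c). ∎

*Proof of Lemma 3.* Condition on $r\in S$.

**The mean.** Let $\bar x=(M-x_r)/(n-1)$, so that $\bar x\le\min(2\mu,k)$. By exchangeability, $\mathbb E[Q\mid N]=x_r+(N-1)\bar x$. Also by exchangeability, $\nu\,\mathbb E[1/N]$ equals the unconditional probability that a given sub-GCN has a holder, which lies in $[1-e^{-\nu},1]$. Since $|b-x_r+\bar x|\le3b$,

$$
\mathbb E\xi=(b-x_r+\bar x)\,\mathbb E\Big[\frac1N\Big]-\bar x
\le\frac{b-x_r+\bar x}\nu+\frac{3\mu}\nu-\frac{M-x_r}n
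\le\frac\Gamma n+\frac{5\mu}\nu .
$$

Hence

$$
\mathbb Ew_r\ge-\frac{\lambda\Gamma}{mb}-\frac{5\lambda}\nu.\tag{6}
$$

If $\Gamma>mb/10$, this already proves the lemma, because $(5\lambda+1)/\nu\le\lambda/10$.

**The fluctuation.** Suppose $\Gamma\le mb/10$. Since $m\ge2$, we have $M-x_r\ge0.9mb-k\ge mb/6$. Generate $S\setminus\{r\}$ by drawing $k-1$ disjoint random pairs from the other neurons and keeping one member of each pair by a fair coin. Let $\gamma_i$ be the difference of the two $x$-values in pair $i$, and let $W=\sum_i|\gamma_i|$.

At least a third of all neurons have $x$-value zero, so

$$
\mathbb EW\ge(k-1)\cdot\frac23\cdot\frac{M-x_r}{d_1}\ge\frac b{10}.
$$

Also, $W$ is at most the sum of the sampled values. That sum has terms in $[0,k]$ and mean at most $2k$, so $\mathbb EW^2\le6k^2$. By Paley–Zygmund, $W\ge b/20$ with probability at least $c$. The pairs contain more than $4\nu$ holders with probability at most $e^{-c\nu}$. By Cauchy–Schwarz, with probability at least some $c'>0$ the pairs satisfy

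$$
\sum_i\gamma_i^2\ge\frac{b^2}{1600\nu}
$$

and force $N\le5\nu$.

Given such pairs, $Q=Q_0+\frac12\sum_i\pm\gamma_i$, with a fixed $Q_0$ and independent uniform signs. The fourth moment of $\sum\pm\gamma_i$ is at most $3(\sum\gamma_i^2)^2$. By Paley–Zygmund, its absolute value is at least $\frac12(\sum\gamma_i^2)^{1/2}$ with probability at least $3/16$. By symmetry of the signs, $|Q-b|\ge b/(160\sqrt\nu)$ with probability at least $3/32$. In that case $|w_r|\ge\lambda/(800\sqrt\nu)$.

Thus $\mathbb E\min(w_r^2,1)\ge c_1\lambda^2/\nu$ whenever $\nu\ge\lambda^2$, with $c_1>0$ independent of $\lambda$. Fix $\lambda$ so that $c_1\lambda^2/3\ge5\lambda+1$. The condition $\nu\ge\lambda^2$ holds because $C_0$ is large. Combining this bound with (6) proves the lemma. ∎

*Proof of Lemma 4.* Fix a sub-GCN $S$. Suppose that $J$ of its $N$ holders drop $s$ during the round, call the others *survivors*, and let $\rho$ be the increase of $Z_S$. Write $w$ for the common value of $w_r$ on $S$, and $x_r'$ for the final coordinates. We claim that

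$$
\sum_{\text{survivors}}e^{-\lambda x_r'/\mu}\ \ge\ \psi(w)\sum_{\text{holders in }S}e^{-\lambda x_r/\mu}-C(\Lambda J+\rho+\delta).\tag{7}
$$

The round is balanced, so $|\xi|$ and $Q/N$ are at most $2\Lambda\mu$, and $|\psi(w)|\le C\Lambda$. If $J\ge N/2$, the right side of (7) is nonpositive for a large enough $C$. Assume therefore that $J<N/2$.

Let $\Delta_i$ be the sum of $\eta F_s$ over the first $i$ steps, and let $\Delta=\Delta_\zeta$. Let $p_r$ be the total push on $r$. Survivors hold $s$ throughout, so $x_r'=x_r+\Delta-p_r$.

If $r$ drops $s$ at step $i$, then $x_r+\Delta_i\le p_r$. Every survivor $r'$ has $x_{r'}+\Delta_i>0$, and some survivor has $x_{r'}\le2Q/N$. Hence $x_r\le p_r+2Q/N$ for every neuron that drops $s$.

By Lemma 2(a), the final coordinates of the survivors sum to at most $b+\delta=Q+N\xi+\delta$. Using $\sum p_r\le\rho$, we obtain

$$
(N-J)(\Delta-\xi)\le J\xi+2JQ/N+\rho+\delta\le6\Lambda\mu J+\rho+\delta .
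$$

For each survivor, the properties of $\psi$ give

$$
e^{-\lambda x_r'/\mu}\ge e^{-\lambda x_r/\mu}\,\psi(-\lambda\Delta/\mu)
\ge e^{-\lambda x_r/\mu}\,\psi(w)-\frac{2\lambda}\mu\max(\Delta-\xi,0).
$$

Sum over the survivors, and add the terms of the $J$ other holders at a cost of $C\Lambda$ each. Since $\mu\ge\log2$, this proves (7). Summing (7) over the sub-GCNs and using $\mu_{t+1}\ge\mu_t$ gives the first inequality of the lemma.

For the second inequality, a sub-GCN with a survivor ends with $b-kf_s\le2\rho+\delta$, by Lemma 2(c). A sub-GCN without a survivor has $J=N\ge\nu/2$, and it ends with $b-kf_s=\nu\mu\le2J\mu$. Hence $\Gamma_{t+1}\le2\mu_tJ_t+2\rho_t+m\delta$. Dividing by $\mu_{t+1}\ge\mu_t\ge\log2$ completes the proof. ∎
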